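# The Price of Low Rank in Multi-Class Learning: Theory and Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many predictions of a linear $K$-class classifier must change when it is replaced by the best classifier of rank $r$. For affinely independent class weights we find the worst case exactly: it is the total probability of all but the $r+1$ most frequent classes. The lower bound holds against every function of $r$ linear features. For data with margin $\gamma$, we determine the rank needed, up to absolute constants, for every spectrum, sample size and small error level. A tail sum $\tau$ of singular values is worth about $(\tau/\gamma)^{2/3}$ dimensions, whereas the truncated SVD needs $\tau/\gamma$. We also show that two examples per class can force full rank. Our algorithms use only unlabeled samples.

## 1 Introduction

Low-rank weight matrices are a common way to share features among many classes. Following [Xu *et al.*, 2016], the semi-supervised method of [Li *et al.*, 2019] learns a matrix $W$ while penalizing the tail sum $\sum_{j>\theta}\lambda_j(W)$ of its singular values, and its analysis attaches pseudo-labels to the unlabeled samples. By the theorem of Eckart, Young and Mirsky, this penalty is the trace-norm distance from $W$ to rank $\theta$. A classifier, however, reports only which score is largest. This suggests a question:

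*If the tail is removed altogether, and the low-rank classifier is chosen as well as possible, how many pseudo-labels must change?*

We give three answers.

1. **Without a margin, the price is a tail sum of class probabilities** (Theorem 1). In the worst case, nothing beats keeping $r+1$ classes and abandoning the others. For balanced classes the optimal agreement is exactly $(r+1)/K$.
2. **With a margin, the singular values set the price** (Theorem 2). We give matching upper and lower bounds that depend on neither the input dimension nor $K$.
3. **Very small samples can require full rank** (Theorem 3). Rank two always fits one example per class, but two examples per class can determine the whole classifier.

### 1.1 Related Work

Choosing linear features to minimize the Bayes error is a classical problem [Saon and Padmanabhan, 2000]. The number of features needed has been studied for Gaussian classes [Reboredo *et al.*, 2016] and for probability forecasts [Bateni *et al.*, 2026]. We know of no earlier exact distribution-free result for classification error. The integral identity behind ours is known from the theory of multivariate B-splines [de Boor and Höllig, 1982].

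Random projections preserve multi-class margins [Shi *et al.*, 2012]. The optimal dimension for preserving distances or inner products is now known [Larsen and Nelson, 2017; Alon and Klartag, 2017; Jain, 2026], and [Bangachev *et al.*, 2026] treat margins when the points may be re-embedded freely. Those lower bounds do not apply here, because we preserve only the largest score. With a free embedding, two dimensions always suffice for that.

The work closest to Theorem 2 concerns randomized approximation in the maximum norm. Gaussian sketches are used in [Mathé, 1991], and Gaussian mixtures give lower bounds in [Price and Woodruff, 2011; Kunsch and Wnuk, 2026]. We use both ideas, together with a theorem of [Carl and Pajor, 1988].

## 2 Problem Definition

### 2.1 Maximum Margin Multi-Class Classification

Let $W\in\mathbb R^{d\times K}$ have columns $w_1,\dots,w_K$ and singular values $\lambda_1(W)\ge\lambda_2(W)\ge\cdots$, padded with zeros. Its margin at $(x,y)$ and its error under a distribution $\mu$ are
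$$\rho_W(x,y)=\langle w_y,x\rangle-\max_{k\ne y}\langle w_k,x\rangle,\qquad \mathrm{err}_\mu(W)=\mathbb P_\mu[\rho_W(x,y)\le0].$$
The low-rank replacement is denoted by $M$, with columns $m_k$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and logarithms are natural.

### 2.2 Definitions

**Definition 1.** *A distribution $\mu$ is pseudo-labeled by $W$ if $\|x\|\le1$ and $\rho_W(x,y)>0$ almost surely. It has margin $\gamma>0$ under $W$ if, in addition, $\rho_W(x,y)\ge\gamma$ almost surely.*

**Definition 2.** *Fix a nonincreasing sequence $\lambda_j\ge0$, a margin $\gamma>0$, a size $N\in\mathbb N\cup\{\infty\}$ and an error level $\varepsilon$. Rank $r$ suffices if the following holds for all $d$ and $K$. Whenever $\lambda_j(W)\le\lambda_j$ for all $j$, and $\mu$ has margin $\gamma$ under $W$ and at most $N$ support points, some $M$ of rank at most $r$ has $\mathrm{err}_\mu(M)\le\varepsilon$.*

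**Remark 1.** A pool of $n$ labeled and $u$ unlabeled inputs corresponds to $N=n+u$, while $N=\infty$ allows every distribution. The matrix $M$ may depend on $W$ and $\mu$, and its norm is unrestricted. Our lower bounds therefore hold for every training procedure.

## 3 Sharp Rank Bounds

This section states the results. The proofs are in Section 6.

**Theorem 1.** *Let $W$ have affinely independent columns, let $\pi_1\ge\dots\ge\pi_K>0$ sum to one, and let $1\le r\le K-1$. Then*
$$\max_\mu\ \inf_{\mathrm{rank}(M)\le r}\mathrm{err}_\mu(M)=\sum_{k>r+1}\pi_k,$$
*where $\mu$ ranges over the distributions pseudo-labeled by $W$ with class probabilities $\pi$. One distribution, whose inputs are uniform on a simplex, attains the maximum for all $r$. Under it, the same lower bound holds for every predictor $f(Ax)$ with $A\in\mathbb R^{r\times d}$ and $f$ measurable.*

The assumption holds for almost every $W$ when $K\le d+1$. The singular values play no role: the price is the same however small the tail of $W$ is. The theorem also gives an exact ratio for arbitrary labels.

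**Corollary 1.** *Let $1\le r\le K-1$. Under any distribution of $(x,y)$, the optimal accuracy at rank $r$ is at least $(r+1)/K$ times the optimal linear accuracy. For $d\ge K-1$, this factor is best possible.*

With a margin, the singular values do matter. For $1\le r\le N$, put
$$b_j=\min\Big\{r,\ \log\frac{eN}{r},\ \log\frac j\varepsilon\Big\},$$
where the logarithms are infinite if $N=\infty$ or $\varepsilon=0$, respectively.

**Theorem 2.** *There is an absolute constant $C$ such that, for $0\le\varepsilon\le1/100$ and $1\le r\le N$:*

*(a) If $\gamma\ge C\lambda_j\sqrt{b_j/r}$ for every $j>r$, then rank $3r$ suffices.*

*(b) If $N\ge Cr$ and $\gamma\le C^{-1}\lambda_j\sqrt{b_j/r}$ for some $j\ge Cr$, then rank $r$ does not suffice.*

Rank $N$ always suffices, by projection onto the span of the sample. So the restrictions on $N$ cost only a constant factor.

**Corollary 2.** *With $\varepsilon$ and $r$ as above, there is an absolute constant $C'$ with the following property. If $\mu$ has margin $\gamma$ under $W$ and at most $N$ support points, and*
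$$\sum_{j>\theta}\lambda_j(W)\le\frac{\gamma\, r^{3/2}}{C'\sqrt{b_r}},$$
*then some $M$ of rank at most $\theta+3r$ has error at most $\varepsilon$. Conversely, if $N\ge C'r$, there are such $W$ and $\mu$ satisfying instead $\sum_j\lambda_j(W)\le C'\gamma r^{3/2}/\sqrt{b_r}$, for which every $M$ of rank at most $r$ has error greater than $\varepsilon$.*

The last result concerns the smallest samples. *Centering* a matrix means subtracting the mean column from every column, which changes no margin.

**Theorem 3.** *(a) A pseudo-labeled sample with at most one point per class is fitted without error by a matrix of rank at most two.*

*(b) Let $K$ be an odd prime, let $W\in\mathbb R^{(K-1)\times K}$ have affinely independent columns, and let $\eta>0$. There is a sample pseudo-labeled by $W$, with two points per class, such that every $M$ with zero error has rank $K-1$. After centering and scaling to unit Frobenius norm, every such $M$ is within $\eta$ of $W$.*

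### 3.1 Comparison with Other Bounds

**Spectral Truncation.** Discarding singular values below $\gamma/2$ changes no prediction, so a tail sum $\tau$ costs at most $2\tau/\gamma$ dimensions. Truncation needs this many, up to a constant, when $W$ is diagonal and close to $\gamma I_K$ and the inputs are $e_1,\dots,e_K$.

**Sketching Bounds.** Keeping the leading directions and sketching the rest gives the exponent $2/3$ by a union bound over points and classes. Theorem 2 finds the correct logarithm and shows that no method does better.

The main new step is the lower bound for small samples. A generic linear feature is injective on a finite sample, so information-theoretic arguments do not apply directly. Transferring them by uniform convergence takes at least order $r^2$ points. Our bound starts at $N=O(r)$.

| Method | Rank |
|---|---|
| Random projection | $O\big((\tau/\gamma)^2\log(NK)\big)$ |
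| Truncated SVD | $\Theta(\tau/\gamma)$ |
| Truncation, sketch and union bound | $O\big((\tau/\gamma)^{2/3}\log^{1/3}(NK)\big)$ |
| Best possible (Corollary 2) | $r\asymp(\tau/\gamma)^{2/3}\,b_r^{1/3}$ |

Table 1: Rank needed when $\theta=0$ and $\tau/\gamma$ is large. Except for truncation, each method can also be capped at rank $N$.

**Teaching Bounds.** Specifying a binary linear boundary takes order $d$ examples [Kumar *et al.*, 2021]. In Theorem 3(b), $2d+2$ examples specify a classifier with $d^2-1$ degrees of freedom to any precision.

## 4 Algorithms

### 4.1 Keeping Classes

The optimal method in Theorem 1 only counts pseudo-labels. Let $S$ consist of the $r+1$ most frequent classes, and set
$$m_k=w_k-\frac1{r+1}\sum_{l\in S}w_l\quad(k\in S),\qquad m_k=0\quad(k\notin S).\tag{1}$$

### 4.2 Keep, Sketch and Refit

With a margin, three parts of the spectrum are treated differently.

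**Algorithm 1**

**Input:** $W$, $r$, $\varepsilon$ and unlabeled points $x_1,\dots,x_N$. Put $b=\min\{r,\log(eN/r)\}$.

1. Split the SVD as $W=W_0+W_1+W_2$. Here $W_0$ has the indices $j\le r$, $W_1$ has the indices $j>r$ with $\log(j/\varepsilon)<b$, and $W_2$ has the rest.
2. Draw independent standard Gaussian matrices $G_1,G_2\in\mathbb R^{r\times d}$. Set $M_1=G_1^TG_1W_1/r$.
3. If $b=r$, set $M_2=0$. Otherwise, obtain $M_2$ by replacing each column $w$ of $W_2$ with a vector $w'$ in the row space of $G_2$ that minimizes $\max_i|\langle w-w',x_i\rangle|$.

**Output:** $M=W_0+M_1+M_2$, of rank at most $3r$.

### 4.3 Time Complexity

The algorithm needs one SVD, $O(rdK)$ operations for the sketch, and $K$ linear programs with $r+1$ variables and $2N$ constraints. A run succeeds with probability at least $1/100$. On a finite pool, the result can be checked and the run repeated. For $N=\infty$ we have $b=r$, and no data are used.

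## 5 Conclusion

The worst-case price of low rank is a tail sum of class probabilities without a margin, and an explicit function of the spectrum with one. Two questions remain open: the exact price when $K>d+1$, and the price when the margin must also be preserved relative to the norm of $M$.

## 6 Proof

### 6.1 The Exact Price

In the setting of Theorem 1, put
$$v_k=w_k-\sum_l\pi_lw_l,\qquad V=[v_1,\dots,v_K],\qquad H=\mathrm{span}\{v_1,\dots,v_K\}.$$
By affine independence, $\dim H=K-1$ and $\ker V$ is spanned by $\pi$. For $a>0$, define
$$h(x)=\max_k\langle v_k,x\rangle,\qquad \Delta=\{x\in H:h(x)\le a\}.$$
Since $\sum_k\pi_k\langle v_k,x\rangle=0$, each $\langle v_k,x\rangle$ is also bounded below on $\Delta$. Thus $\Delta$ is a simplex with $0$ in its interior. Choose $a$ so that it lies in the unit ball.

Let $x$ be uniform on $\Delta$, and let $y$ be the almost surely unique maximizer of $\langle v_k,x\rangle$. This distribution is pseudo-labeled by $W$.

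**Theorem 4.** *This distribution has class probabilities $\pi$. For every $A\in\mathbb R^{r\times d}$ and measurable $f:\mathbb R^r\to\{1,\dots,K\}$, the confusion matrix $J_{kl}=\mathbb P[y=k,\ f(Ax)=l]$ has rank at most $r+1$.*

*Proof.* Take a nonzero $z\in H\cap\ker A$, and consider the chords of $\Delta$ parallel to $z$. Along almost every chord, $h$ is piecewise linear with derivative $\langle v_y,z\rangle$ almost everywhere. It equals $a$ at both ends, so the derivative integrates to zero. Moreover, $f(Ax)$ is constant on the chord. By Fubini's theorem,
$$\sum_kJ_{kl}\langle v_k,z\rangle=\mathbb E\big[1_{f(Ax)=l}\,\langle v_y,z\rangle\big]=0\quad\text{for every }l.\tag{2}$$
So the columns of $VJ$ lie in the orthogonal complement of $H\cap\ker A$ within $H$. This space has dimension at most $r$. As $\dim\ker V=1$, we obtain $\mathrm{rank}(J)\le r+1$.

Taking $A=0$ in (2) gives $\sum_k\mathbb P[y=k]\,v_k=0$, and hence $\mathbb P[y=k]=\pi_k$. □

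*Proof of Theorem 1.* The matrix $R=\mathrm{diag}(\pi)^{-1}J$ is stochastic, so its eigenvalues have modulus at most one. By Theorem 4, at most $r+1$ of them are nonzero. Hence $\sum_kR_{kk}\le r+1$. Since $0\le R_{kk}\le1$,
$$\mathbb P[f(Ax)=y]=\sum_k\pi_kR_{kk}\le\sum_{k\le r+1}\pi_k.$$
Every linear classifier of rank at most $r$ has the form $f(Ax)$, which proves the lower bound.

For the upper bound, the columns in (1) indexed by $S$ sum to zero, so $\mathrm{rank}(M)\le r$. Suppose $y\in S$ and $\rho_W(x,y)>0$. Then $\langle m_y,x\rangle$ strictly exceeds the other scores in $S$, and therefore also their mean, which is zero. Thus $\rho_M(x,y)>0$. □

*Proof of Corollary 1.* For any $W$, apply (1) to the $r+1$ classes with the largest values of $\mathbb P[y=k,\ \rho_W(x,y)>0]$. Sharpness is Theorem 1 with uniform $\pi$. □

### 6.2 The Price with a Margin

Below, $g$ is a standard Gaussian vector and $G$ is a standard Gaussian matrix with $r$ rows. All implied constants are absolute. We use the following facts; see [Boucheron *et al.*, 2013] where no other source is given.

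- **Concentration.** If $F$ is $1$-Lipschitz, then $\mathrm{Var}\,F(g)\le1$, and each one-sided deviation of size $s$ from the mean has probability at most $e^{-s^2/2}$. Also $\mathbb P[|g_1|>s]\le e^{-s^2/2}$.
- **Šidák's inequality** [Šidák, 1967]. The Gaussian measure of an intersection of symmetric slabs is at least the product of their measures.
- **Gordon's inequality** [Gordon, 1988]. For a closed set $S$ of unit vectors, $\mathbb E\min_{v\in S}\|Gv\|\ge\sqrt{r/2}-\mathbb E\max_{v\in S}\langle g,v\rangle$.
- **Sudakov's inequality.** If $T$ is $\delta$-separated, then $\mathbb E\max_{v\in T}\langle g,v\rangle=\Omega(\delta\sqrt{\log|T|})$.
- **VC bounds.** Intersections of $m$ half-spaces in $\mathbb R^K$ have VC dimension $O(Km\log 2m)$ [Blumer *et al.*, 1989]. For a class of VC dimension $D$, the expected uniform deviation on $N$ independent points is $O(\sqrt{D/N})$.

**Theorem 5.** *Suppose that $\lambda_j(W)\le\lambda_j$ for all $j$ and that the condition of Theorem 2(a) holds with $C$ large enough. Let $x$ have any distribution on at most $N$ points of the unit ball. With probability at least $1/100$, Algorithm 1 returns $M$ such that*
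$$\mathbb P_x\big[\|(M-W)^Tx\|_\infty>3\gamma/8\big]\le\varepsilon.$$

*Proof.* Put $\Gamma=\gamma/C$.

*The refitted part.* Every index in $W_2$ has $b_j=b$, so every column of $W_2$ has norm at most $\Gamma\sqrt{r/b}$. If $b=r$, dropping $W_2$ changes each score by at most $\Gamma\le\gamma/8$. Otherwise we need a form of the Carl–Pajor theorem, which we derive with the tools of [Alon and Klartag, 2017].

Let $B=\mathrm{conv}\{\pm x_i\}$, $s=\sqrt{2\log(64N/r)}$ and $Q=\{z:\max_i|\langle z,x_i\rangle|\le s\}$. By Šidák's inequality,
$$\mathbb P[g\in Q]\ge\Big(1-\frac r{64N}\Big)^N\ge e^{-r/32}.$$
Concentration then gives $\mathbb E\,\mathrm{dist}(g,Q)\le\sqrt r/4$.

Put $\eta=4s/\sqrt r$ and $S=\{v/\eta:v\in B,\ \|v\|=\eta\}$. If $S$ is nonempty, then
$$\mathbb E\max_{v\in S}\langle g,v\rangle\le s/\eta+\sqrt r/4=\sqrt r/2.$$
By Gordon's inequality and concentration, $\ker G_2$ misses $S$ with probability at least $1-e^{-r/50}$. On this event, $B\cap\ker G_2$ lies in the ball of radius $\eta$. Linear programming duality gives, for each column $w$ of $W_2$,
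$$\min_{w'\in(\ker G_2)^\perp}\max_{v\in B}\langle w-w',v\rangle=\max_{v\in B\cap\ker G_2}\langle w,v\rangle\le\eta\|w\|=O(\Gamma).$$
This is at most $\gamma/8$ for large $C$.

*The sketched part.* Assume $W_1\ne0$, so that $\varepsilon>0$. Its indices satisfy
$$\lambda_j^2\le \frac{r\Gamma^2}{\log(j/\varepsilon)}\in[\Gamma^2,r\Gamma^2].\tag{3}$$
Fix $x$ and a column $w$ of $W_1$, and write $\xi=\|w\|^2\le r\Gamma^2$. The score error $Z=\langle G_1w,G_1x\rangle/r-\langle w,x\rangle$ is an average of $r$ independent centered variables of subexponential norm $O(\sqrt\xi)$. Bernstein's inequality gives
$$\mathbb E|Z|^{2p}\le\big(O(\xi p/r)\big)^p\qquad(1\le p\le2r).$$
Take $\bar\xi=\max\{\xi,\Gamma^2\}$ and $p=2r\Gamma^2/\bar\xi\in[2,2r]$. For large $C$, Markov's inequality yields
$$\mathbb P[|Z|>\gamma/4]\le\big(\xi/(e\bar\xi)\big)^p\le\phi(\xi):=(\xi/\bar\xi)\,e^{-2r\Gamma^2/\bar\xi}.$$

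The function $e^{-2r\Gamma^2/\xi}$ is convex on $[0,r\Gamma^2]$, and $\phi$ replaces it by its chord on $[0,\Gamma^2]$. So $\phi$ is convex and increasing, with $\phi(0)=0$. The squared column norms are the diagonal entries of $W_1^TW_1$, which are doubly stochastic averages of its eigenvalues. By Jensen's inequality and (3), the sum of the failure probabilities over all columns is at most
$$\mathrm{trace}\,\phi(W_1^TW_1)\le\sum_{j\ge2}(\varepsilon/j)^2\le\varepsilon^2.$$
Thus, with probability at least $1-\varepsilon$ over $G_1$, the inputs having some sketch error above $\gamma/4$ have mass at most $\varepsilon$.

The two good events are independent, and $(1-e^{-1/50})\cdot0.99>1/100$. □

The next result supplies hard samples of small size.

**Theorem 6.** *There is an absolute integer $C_1$ such that the following holds for integers $L\ge2$, $r\ge1$ and $K\ge C_1\max\{r,L^2\}$. Some distribution on at most $C_1KL^3$ points has margin $\sqrt{(\log L)/K}$ under $I_K$, and every $M$ of rank at most $r$ has error at least $0.03$ on it.*

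*Proof. Step 1: a set of perturbations.* Put $t=32\sqrt{\log L}$. Obtain $z$ from $g\in\mathbb R^K$ by clipping each coordinate to $[-t/4,t/4]$. The coordinates of $g-z$ are independent and centered, with variance $\sigma^2\le2e^{-t^2/32}=2L^{-32}$.

For a set $T$ of $L$ distinct vectors with diameter $D_T$, define
$$|v|_T=\max_{m,m'\in T}\langle m-m',v\rangle,\qquad\omega_T=\mathbb E|g|_T\ge\sqrt{2/\pi}\,D_T.$$
This seminorm is $D_T$-Lipschitz, so $\mathrm{Var}\,|g|_T\le(\pi/2)\omega_T^2$. Cantelli's inequality gives
$$\mathbb P[|g|_T>\omega_T/2]\ge1/(1+2\pi)>0.13.$$
Also $\mathbb E|g-z|_T\le2L\sigma D_T\le\omega_T/1000$. Hence $\mathbb P[|z|_T>\omega_T/4]\ge0.12$. Finally, $\mathbb P[\|z\|>10\sqrt K]\le0.01$.

Each set $\{v:|v|_T\le\omega_T/4\}$ is an intersection of at most $L^2$ half-spaces. Draw $qK$ copies of $z$, where $q$ is a large constant multiple of $L^3$. By the VC bounds and Markov's inequality, some outcome has uniform deviation at most $0.01$ on these sets and at most $2\%$ of its vectors longer than $10\sqrt K$. Replace the long vectors by zero. The resulting list satisfies
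$$\text{for every }T,\text{ at least }9\%\text{ of the listed vectors have }|z|_T>\omega_T/4.\tag{4}$$

*Step 2: the sample.* Assign $q$ of the vectors to each class. A vector $z$ assigned to class $k$ produces the pair of examples
$$(te_k\pm z)/(11\sqrt K),$$
both with label $k$. For large $C_1$ we have $t\le\sqrt K$, so these lie in the unit ball. Their margin under $I_K$ is at least $t/(22\sqrt K)\ge\sqrt{(\log L)/K}$. Give all examples equal weight.

*Step 3: low rank fails.* Let $\mathrm{rank}(M)\le r$. If $M$ has fewer than $L$ distinct columns, ties make its error at least $1-L/K\ge1/2$.

Otherwise select a set $T$ of $L$ columns greedily, each time adding a column farthest from those already chosen. Let $\delta>0$ be the last such distance. Then $T$ is $\delta$-separated, and every column is within $\delta$ of $T$. By Sudakov's inequality, $t\delta=O(\omega_T)$.

Let $P$ and $P_T$ be the orthogonal projections onto the column space of $M$ and the span of $T$. Their traces are at most $r$ and $L$, so at least $98\%$ of the classes satisfy
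$$\|Pe_k\|\le10\sqrt{r/K},\qquad\|P_Te_k\|\le10\sqrt{L/K}.$$
Suppose that both examples of a pair in such a class are correctly classified. Then, for all $m\in T$,
$$|\langle m_k-m,z\rangle|\le t\langle m_k-m,e_k\rangle\le t\big(\delta\|Pe_k\|+D_T\|P_Te_k\|\big).$$
The second inequality splits $m_k-m$ at the element of $T$ nearest to $m_k$. Consequently
$$|z|_T\le O(\omega_T)\Big(\sqrt{r/K}+\sqrt{(L\log L)/K}\Big)\le\omega_T/4$$
for large $C_1$. By (4), at least $7\%$ of all pairs contain an error, so the error is at least $0.035$. □

*Proof of Theorem 2.* Part (a) follows from Theorem 5, since score changes of at most $3\gamma/8$ leave a positive margin.

For (b), fix the index $j$. We use $W=\lambda_jI_K$ with $K\le j$. By scaling, it is enough to construct a distribution on at most $N$ points with margin $\Omega(\sqrt{b_j/r})$ under $I_K$, on which every matrix of rank at most $r$ has error greater than $\varepsilon$. Let $C_0\ge500$ be a large absolute constant. The constant $C$ is chosen after $C_0$ and $C_1$.

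*Case 1: $b_j\le C_0\log(2r)$.* Take $L=\max\{2,\lfloor e^{b_j/(3C_0)}\rfloor\}$ and $K=4C_1r\le j$. Then
$$L^2\le4r,\qquad\log L\ge b_j/(6C_0),\qquad L^3\le8e^{b_j/2}\le8\sqrt{eN/r}.$$
Theorem 6 gives the required margin and error. It uses at most $32C_1^2\sqrt{eNr}$ points, which is at most $N$ because $N\ge Cr$.

*Case 2: $b_j>C_0\log(2r)$.* Here $N$ is large enough for a Gaussian mixture argument in the style of [Price and Woodruff, 2011]. Put
$$\beta=b_j/100,\qquad K=\min\{j,\lceil e^{2\beta}\rceil\},\qquad t^2=\beta K/r.$$
We have $1\le\beta\le r$. We also have $K\ge256r$, since $e^{2\beta}\ge(2r)^{10}$ and $j\ge Cr$.

Let $y$ be uniform on the $K$ classes, and let $x=te_y+g$. The prediction of a matrix $M$ of rank at most $r$ depends only on $Px$, where $P$ projects onto its column space. We bound its error in two ways.

- The mutual information between $y$ and $Px$ is at most $\frac1K\sum_kt^2\|Pe_k\|^2/2\le\beta/2$. If $K\ge e^{2\beta}$, Fano's inequality gives error at least $1/2$.
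- The average error on classes $k$ and $k+1$, taken cyclically, is at least $\Phi(-t\|P(e_k-e_{k+1})\|/2)$, where $\Phi$ is the normal distribution function. The mean of $\|P(e_k-e_{k+1})\|^2$ over $k$ is at most $4r/K$. By convexity, the error is at least $\Phi(-\sqrt\beta)\ge e^{-2\beta}$.

Now condition on $\|g\|_\infty\le t/4$ and $\|g\|\le2\sqrt K$. The excluded event has probability at most
$$Ke^{-t^2/32}+e^{-K/2}\le3e^{-6\beta}.$$
After division by $3\sqrt K$, the inputs lie in the unit ball and have margin at least $\frac16\sqrt{\beta/r}$.

If $N$ is finite, replace the distribution by an empirical one on $N$ points. For each label, the correctly classified inputs form an intersection of $K-1$ half-spaces. So the error sets have VC dimension $O(K^4)$. Since $N\ge e^{b_j-1}$, some sample has uniform deviation
$$O(K^2/\sqrt N)=O(e^{-46\beta})\le e^{-6\beta},$$
provided $C_0$ is large.

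Together, conditioning and sampling reduce the error by at most $4e^{-6\beta}$. If $K\ge e^{2\beta}$, the error remains at least $1/4>\varepsilon$. Otherwise $j<e^{2\beta}$, so $\varepsilon\le je^{-b_j}<e^{-98\beta}$, while the error is at least $e^{-2\beta}/2$. □

*Proof of Corollary 2.* Keep the first $\theta$ singular directions and apply Theorem 5 to the remainder. If the tail sum is $\tau$, the $j$-th singular value of the remainder is at most $\tau/j$. Since $b_j/j^2$ is nonincreasing, the hypothesis holds whenever $\gamma\ge C\tau\sqrt{b_r}/r^{3/2}$.

For the converse, apply Theorem 2(b) to the sequence with $\lceil Cr\rceil$ entries equal to $C\gamma\sqrt{r/b_r}$ and all others zero. □

### 6.3 One and Two Examples per Class

*Proof of Theorem 3.* (a) Let $x_k$ be the point of class $k$. These points are nonzero and lie on distinct rays. A generic $A\in\mathbb R^{2\times d}$ preserves both properties. Take $m_k=A^TAx_k/\|Ax_k\|$, with zero columns for absent classes. By the Cauchy–Schwarz inequality, class $k$ wins strictly at $x_k$.

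(b) After centering and an invertible linear change of variables, we may take the input space to be $H=\mathbf 1^\perp\subset\mathbb R^K$ and the columns of $W$ to be $v_k=e_k-\mathbf 1/K$.

Let $\chi$ be the quadratic character modulo $K$. As in Paley's construction of conference matrices, put $s_k=(\chi(l-k))_{l=1}^K\in H$. The identity $\sum_k\chi(l-k)\chi(l'-k)=K1_{l=l'}-1$ and direct computation give
$$\sum_ks_ks_k^T=KI_H,\qquad\sum_kv_kv_k^T=I_H,\qquad\|v_k\|^2=\frac{K-1}K.$$
For $t>1$, give class $k$ the points $tv_k\pm s_k$, scaled into the unit ball. Before scaling, their margin under $W$ is at least $t-1$.

A matrix $M$ with zero error is nonzero after centering, so we may normalize it to satisfy $\sum_km_k=0$ and $\|M\|_F=1$. It then obeys
$$|\langle m_k-m_l,s_k\rangle|\le t\,\langle m_k-m_l,v_k\rangle\quad\text{for all }k,l.\tag{5}$$

Consider a normalized solution of (5) at $t=1$. Square the inequalities and sum over $k$ and $l$. The cross terms vanish by centering, leaving
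$$K\sum_k\langle m_k,s_k\rangle^2+K\ \le\ K\sum_k\langle m_k,v_k\rangle^2+1\ \le\ K.$$
The last step is the Cauchy–Schwarz inequality, and it must hold with equality. Thus $m_k=\alpha_kv_k$ for every $k$. Centering forces all $\alpha_k$ to be equal, and (5) forces them to be positive. So the normalized $W$ is the only solution at $t=1$.

By compactness, the normalized solutions of (5) converge to it uniformly as $t\downarrow1$. The same holds in the original coordinates. For $t$ close enough to $1$, they are within $\eta$ of it and have rank $K-1$. Centering cannot increase rank, so the original $M$ has rank $K-1$ as well. □
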